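\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title[Dimension-free Gromov--Wasserstein estimation]
{Dimension-free estimation of Gromov--Wasserstein distances via the Taylor--Schoenberg lift}
\author{Claude}
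\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{Gromov--Wasserstein} (GW) cost of two probability measures is the least
average distortion of pairwise distances over all their couplings. Its estimation
from $n$ samples has been studied in fixed dimension $d$, where the error is of
order about $n^{-2/d}$. Such bounds are void once $d\ge\log n$.

We determine the \emph{dimension-free minimax rate}, up to constant factors, for
all exponents in the definition of the cost and all pairs of Lebesgue spaces. For
measures on Euclidean balls, the quadratic cost is estimated with error of order
$1/\log n$, whatever the dimension. For the unit balls of $L_r$ and $L_s$, with
$2\le r\le s\le\infty$, the rate is $(\log n)^{-1/r-1/s}$, and exponents below $2$
behave like $2$. Thus both spaces contribute to the rate, whereas in fixed
dimension only the simpler one does. The \emph{upper bounds} hold for the plug-in
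estimator and the \emph{lower bounds} for every estimator. As an application, we
obtain an additive \emph{approximation scheme} for high-dimensional point clouds
whose running time does not depend on the number of points.

The proof uses the linearization of distances with which \emph{Ivanov, Jung} and
\emph{Nasz\'odi} bounded the VC dimension of expanded balls. We combine it with a
concentration lemma in uniformly convex spaces and a signed-sum estimate for
transport potentials.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{The Gromov--Wasserstein distance and its estimation}
Let $\mu$ and $\nu$ be probability measures on metric spaces $X$ and $Y$, and let
$\Pi(\mu,\nu)$ be the set of their couplings. For $1\le p<\infty$ and $q>0$, the
\emph{$(p,q)$-Gromov--Wasserstein cost} is
\[
 \CC(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}
 \iint\abs{d_X(x,x')^q-d_Y(y,y')^q}^p\,d\pi(x,y)\,d\pi(x',y'),
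\]
and $\DD=\CC^{1/p}$ is the \emph{Gromov--Wasserstein distance} \cite{Me,St}. It
compares data sets that have no common ambient space, and it is used to align word
embeddings, single-cell measurements, shapes and graphs; see the references in
\cite{ZGMS}.

In these applications one sees only the empirical measures $\hat\mu_n$ and
$\hat\nu_n$ of two independent i.i.d.\ samples of size $n$. M\'emoli \cite{Me}
proved that the plug-in estimator converges for each fixed pair of compactly
supported measures. Zhang, Goldfeld, Mroueh and Sriperumbudur
\cite[Sections~1 and~2.2]{ZGMS} singled out the rate of convergence as an open
problem.

\subsection*{Prior work in fixed dimension}
For $p=q=2$ and compactly supported measures on $\R^{d_x}$ and $\R^{d_y}$, it is
shown in \cite{ZGMS} that the plug-in cost has error of order $n^{-2/d}$, where
$d=\min\{d_x,d_y\}>4$. The constant depends on the dimensions. That only the
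smaller dimension enters the exponent is an instance of \emph{lower complexity
adaptation} \cite{HSM}. Kato and Wang \cite{KW} showed that this rate is minimax
optimal up to a logarithm and extended it to unbounded supports. Paliy \cite{Pa}
treated all even exponents. Leung, Okada and Wong \cite{LOW1,LOW2} treated
$(p,q)=(2,1)$ and then general exponents on compact spaces, with bounds that are
sharp up to a logarithm on Euclidean balls.

The high-dimensional case of the problem is not covered by these rates. Indeed,
$n^{-2/d}\ge e^{-2}$ as soon as $d\ge\log n$, which for a billion samples means
$d\ge21$. For the Wasserstein distance nothing can be done uniformly in $d$:
a sample cannot tell whether two uniform distributions on huge random sets of
orthonormal vectors have equal or disjoint supports. We know of no earlier result
that gives the dimension-free rate for the GW cost, even in Euclidean space.

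\subsection*{Our results}
We find this rate for all $p,q$ and all pairs of Lebesgue spaces. For
$1\le r\le s\le\infty$, put
\[
 \bar r=\max\{2,r\},\qquad \bar s=\max\{2,s\},\qquad
 \theta=\min\{1,p-1\},\qquad
 \kappa=\frac1{\bar r}+\frac{\theta}{\bar s}.
\]
By $L_r$ we mean the real Lebesgue space over any measure space, for instance
$\ell_r^d$. All measures are Borel and concentrated on a separable set.

\begin{thm}[Dimension-free upper bounds]\label{thm:upper}
Let $1\le p<\infty$, $q>0$ and $1\le r\le s\le\infty$. There is a constant $C$,
depending only on $p,q,r,s$, such that for all probability measures $\mu$ and
$\nu$ on the unit balls of $L_r$ and $L_s$, and all $n\ge2$,
\begin{align}
 \EE\abs{\CC(\hat\mu_n,\hat\nu_n)-\CC(\mu,\nu)}&\le C(\log n)^{-\kappa},
 \label{eq:cost}\\
 \EE\abs{\DD(\hat\mu_n,\hat\nu_n)-\DD(\mu,\nu)}&\le C(\log n)^{-1/\bar r}.
 \label{eq:dist}
\end{align}
\end{thm}

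Every separable metric space of diameter at most $1$ embeds isometrically in the
unit ball of $\ell_\infty$. So the case $s=\infty$ allows the second space to be
arbitrary. No estimator improves on either bound.

\begin{thm}[Sharpness of the upper bounds]\label{thm:lower}
For $p,q,r,s$ as above, there are $c,n_0>0$ such that the following holds for
$n\ge n_0$. Let $L_r$ and $L_s$ be infinite-dimensional. Then every estimator $T$
based on $n$ samples from each measure satisfies
\[
 \sup_{\mu,\nu}\EE\abs{T-\CC(\mu,\nu)}\ge c(\log n)^{-\kappa},
 \qquad
 \sup_{\mu,\nu}\EE\abs{T-\DD(\mu,\nu)}\ge c(\log n)^{-1/\bar r},
\]
where $\mu,\nu$ range over the probability measures on the two unit balls. If
$r\ge2$, the same holds for $\ell_r^d$ and $\ell_s^d$ whenever $d\ge50\log n$.
\end{thm}

For $p\ge2$ and any $q>0$, the minimax error for the cost is therefore as follows.
\[
\begin{array}{l|l|l}
 \text{first space}&\text{second space}&\text{order of the error}\\ \hline
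 L_r,\ 1\le r\le2 & L_s,\ 1\le s\le2 & (\log n)^{-1}\\
 L_r,\ 1\le r\le2 & \text{arbitrary} & (\log n)^{-1/2}\\
 L_r,\ r\ge2 & L_s,\ s\ge2 & (\log n)^{-1/r-1/s}\\
 \text{arbitrary}&\text{arbitrary}&1
\end{array}
\]
In the Euclidean setting of \cite{ZGMS}, accuracy $\varepsilon$ uniformly in the
dimension takes $\exp(\Theta(1/\varepsilon))$ samples. The first two lines show
that the rate for the cost is no longer determined by the simpler space. Our
bounds concern bounded supports, and for fixed $d$ they do not replace the
polynomial rates quoted above.

As an \emph{application}, we get an algorithm whose complexity depends on the data
only through the cost of drawing a point and evaluating a distance.

\begin{thm}[Approximation scheme]\label{thm:alg}
In the setting of Theorem~\ref{thm:upper}, let $r<\infty$ and
$0<\varepsilon<1$. With probability at least $0.9$, one can compute
$\CC(\mu,\nu)$ within additive error $\varepsilon$ using
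$\exp(C\varepsilon^{-1/\kappa})$ samples and distance evaluations, and
$\exp(C\varepsilon^{-2-2/\kappa})$ further operations.
\end{thm}

\subsection*{Ideas and techniques}
The first idea is \emph{linearization}, which we take from Ivanov, Jung and
Nasz\'odi \cite{IJN}. Using Schoenberg's embedding for $r\le2$ and their
Taylor--Schoenberg lift for $r>2$, one writes
\[
 \norm{x-c}_r^r=\ip{\Phi(x)}{\Psi(c)}+\norm{c}_r^r
\]
with bounded feature maps. In \cite{IJN}, the Rademacher type of the feature space
bounds the VC dimension of balls with a margin. We use its uniform convexity
instead. It yields a partition of the unit ball into
$\exp(O(\varepsilon^{-\bar r}))$ parts, on each of which the distance functions
agree up to $\varepsilon$ on average. The parts need not have small diameter. This
suffices because the GW cost sees a point only through its distances to the
others. Partitions of this kind are familiar from the theory of graphons of
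bounded VC dimension \cite{LS}.

The second idea is that \emph{the accuracies in the two spaces multiply}. On the
product of a part of $X$ and a part of $Y$, the linearized transport cost is a
function of $x$ plus a function of $y$, up to a mixed second difference. This
difference is of order $\varepsilon\eta^\theta$ when the partitions have
accuracies $\varepsilon$ and $\eta$. What remains is controlled by balanced signed
sums. The triangle inequality for $\DD$ would give only $\varepsilon+\eta$.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:master} proves the
master theorem, which bounds the estimation error in terms of two partitions.
Section~\ref{sec:linear} constructs such partitions from a linearization, and
Section~\ref{sec:model} illustrates the method in Euclidean space.
Theorem~\ref{thm:upper} is proved in Section~\ref{sec:lift},
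Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorem~\ref{thm:alg} in
Section~\ref{sec:alg}. Two computations are left to the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\mathbf B_F$ for the closed unit ball of a
Banach space $F$. Unless stated otherwise, constants depend only on the exponents
involved.

\subsection{Kernels and their partition numbers}
A \emph{kernel} on $X$ is a symmetric measurable function
$A\colon X\times X\to[0,1]$. Given kernels $A$ on $X$ and $B$ on $Y$, and a
probability measure $\gamma$ on $X\times Y$, put
\[
 K_\gamma(x,y)=\int\abs{A(x,x')-B(y,y')}^p\,d\gamma(x',y'),
 \qquad
 \CC_{A,B}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int K_\pi\,d\pi ,
\]
and $\DD_{A,B}=\CC_{A,B}^{1/p}$. We drop the subscripts when they are clear.
Minkowski's inequality gives
\begin{equation}\label{eq:mink}
 \abs{\DD_{A,B}(\mu,\nu)-\DD_{A',B'}(\mu,\nu)}
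 \le\norm{A-A'}_{L_p(\mu\otimes\mu)}+\norm{B-B'}_{L_p(\nu\otimes\nu)}.
\end{equation}

By homogeneity, we may prove Theorem~\ref{thm:upper} for balls of radius $1/2$.
Then $A=d_X^q$ and $B=d_Y^q$ are kernels.

We may also assume that $\mu$ and $\nu$ are finitely supported. Indeed, take a
dense sequence in the support of $\mu$, and let $T_k$ send a point to the nearest
of its first $k$ terms. Replacing $\mu$ by its image under $T_k$ has the same
effect on the cost as replacing $A(x,x')$ by $A(T_kx,T_kx')$, since couplings can
be pushed forward and lifted. Do the same for $\nu$. By \eqref{eq:mink} and
dominated convergence, the population cost, each empirical cost and the expected
errors converge as $k\to\infty$. From now on, $X$ and $Y$ are finite sets.

\begin{dfn}[Partition number]
Let $1\le t<\infty$ and $\varepsilon\ge0$. We denote by $N_t(A,\varepsilon)$ the
least $N$ with the following property. For every probability measure $\lambda$ on
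$X$, the set $X$ can be split into at most $N$ parts so that
\[
 \norm{A(x,\cdot)-A(\tilde x,\cdot)}_{L_t(\lambda)}\le\varepsilon
 \quad\text{whenever $x$ and $\tilde x$ lie in the same part.}
\]
\end{dfn}

Note that $N_t(A,1)=1$ for every kernel.

\subsection{Signed sums}
Fix points $x_1,\dots,x_n$, and let $\sigma_1,\dots,\sigma_n$ be independent
uniform signs. For a uniformly bounded class $\GG$ of functions, put
\[
 \Rad(\GG)=\EE\sup_{g\in\GG}\frac1n\sum_{k\in[n]}\sigma_kg(x_k).
\]
We use four standard facts.
\begin{enumerate}
\item[(R1)] $\EE\abs{\frac1n\sum_k\sigma_ka_k}\le n^{-1/2}\max_k\abs{a_k}$ for
real numbers $a_k$.
\item[(R2)] The class of sums $g_1+g_2$ and the class of minima $\min\{g_1,g_2\}$,
with $g_i\in\GG_i$, both have $\Rad$ at most $\Rad(\GG_1)+\Rad(\GG_2)$.
\item[(R3)] If $\abs g\le1$ for all $g\in\GG$, then
$\EE\sup_g\abs{\frac1n\sum_k\sigma_kg(x_k)}\le2\Rad(\GG)+n^{-1/2}$.
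\item[(R4)] If, in addition, $\GG$ is finite, then
$\Rad(\GG)\le\sqrt{2\log\abs\GG/n}$.
\end{enumerate}
Here (R1) is the Cauchy--Schwarz inequality. For (R2), write
$2\min\{a,b\}=a+b-\abs{a-b}$ and use the fact that composition with a
$1$-Lipschitz function does not increase $\Rad$ \cite[Lemma~26.9]{SB}. For (R3),
subtract a fixed member of $\GG$, which makes both one-sided suprema nonnegative.
Fact (R4) is Massart's lemma \cite[Lemma~26.8]{SB}.

\subsection{Uniform convexity}

\begin{dfn}
Let $2\le a<\infty$. A Banach space $F$ is \emph{$a$-uniformly convex} with
constant $c_F>0$ if
\begin{equation}\label{eq:uc}
 \norm{\frac{u+v}2}^a+c_F\norm{u-v}^a\le\frac{\norm u^a+\norm v^a}2
 \quad\text{for all }u,v\in F.
\end{equation}
\end{dfn}

\begin{lem}\label{lem:uc}
Hilbert spaces and the spaces $L_t$ with $1<t\le a$ are $a$-uniformly convex, with
constants depending only on $a$ and $t$. A finite $\ell_a$-sum of $a$-uniformly
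convex spaces is $a$-uniformly convex with the least of their constants.
\end{lem}

This is classical; the appendix recalls the proof.

\section{Estimation error and discrepancy of potentials}\label{sec:master}

For a probability measure $\gamma$ on $X\times Y$ and a function
$g\colon Y\to[0,1]$, define the \emph{potential}
\[
 f_{\gamma,g}(x)=\min_{y\in Y}\bigl(K_\gamma(x,y)-g(y)\bigr)\in[-1,1].
\]
Reductions of the GW cost to a family of linear transport problems go back to
\cite{ZGMS}; for general exponents see \cite{LOW2} and the references there. We
prove the form that we need, which keeps track of the marginals of $\gamma$.

\begin{lem}[Low discrepancy $\Rightarrow$ stable cost]\label{lem:stab}
Let $\mu_0,\mu_1$ be probability measures on $X$, and let $\nu$ be one on $Y$.
There are $\gamma\in\Pi(\frac{\mu_0+\mu_1}2,\nu)$ and $g\colon Y\to[0,1]$ such that
\[
 \abs{\CC(\mu_1,\nu)-\CC(\mu_0,\nu)}\le2\abs{\int f_{\gamma,g}\,d(\mu_1-\mu_0)}.
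\]
\end{lem}

\begin{proof}
We may assume that $\CC(\mu_1,\nu)\ge\CC(\mu_0,\nu)$. Let $\pi_0$ be optimal for
$(\mu_0,\nu)$, and put $\Gamma=\Pi(\frac{\mu_0+\mu_1}2,\nu)$. For
$\pi\in\Pi(\mu_1,\nu)$, the symmetry of the kernels gives
\[
 \int K_\pi\,d\pi-\int K_{\pi_0}\,d\pi_0
 =2\int K_{(\pi+\pi_0)/2}\,d(\pi-\pi_0)
 \le2\max_{\gamma\in\Gamma}\int K_\gamma\,d(\pi-\pi_0).
\]
The last integral is affine in each of $\pi$ and $\gamma$, and both range over
polytopes. Minimize over $\pi$ and apply von Neumann's minimax theorem. We obtain
a single $\gamma\in\Gamma$ with
\begin{equation}\label{eq:minimax}
 \CC(\mu_1,\nu)-\CC(\mu_0,\nu)
 \le2\Bigl(\min_{\pi\in\Pi(\mu_1,\nu)}\int K_\gamma\,d\pi-\int K_\gamma\,d\pi_0\Bigr).
\end{equation}
By linear programming duality, the minimum equals
$\int f_{\gamma,g}\,d\mu_1+\int g\,d\nu$ for some $g\colon Y\to\R$. Replacing
$g(y)$ by $\min_x(K_\gamma(x,y)-f_{\gamma,g}(x))$ preserves optimality and makes
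the oscillation of $g$ at most $1$. After adding a constant, $g$ takes values in
$[0,1]$. Finally, $K_\gamma(x,y)\ge f_{\gamma,g}(x)+g(y)$, so
$\int K_\gamma\,d\pi_0\ge\int f_{\gamma,g}\,d\mu_0+\int g\,d\nu$. Substitute both
expressions in \eqref{eq:minimax}.
\end{proof}

\subsection{The master theorem}

\begin{thm}[Two partitions $\Rightarrow$ low discrepancy $\Rightarrow$ small error]
\label{thm:master}
Let $A$ and $B$ be kernels on finite sets $X$ and $Y$, let $\varepsilon\ge0$ and
$\eta>0$, and put $N=N_2(A,\varepsilon)$ and $M=N_2(B,\eta)$. For all probability
measures $\mu$ on $X$ and $\nu$ on $Y$,
\[
 \EE\abs{\CC(\hat\mu_n,\hat\nu_n)-\CC(\mu,\nu)}
 \le C_p\Bigl(\varepsilon\eta^\theta+\frac{NM}{\sqrt n}\Bigr).
\]
\end{thm}

\begin{proof}
We first keep $\nu$ fixed and sample only from $\mu$.

\emph{Step 1: balanced signs.}
For a probability measure $\lambda$ on $X$, let $\Gamma(\lambda)$ be the set of
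probability measures on $X\times Y$ whose first marginal is at most $2\lambda$ and
whose second marginal is $\nu$. Let $\FF(\lambda)$ be the class of potentials
$f_{\gamma,g}$ with $\gamma\in\Gamma(\lambda)$.

Let $x_1,\dots,x_n$ be the sample, and let $x'_1,\dots,x'_n$ be an independent
copy, with empirical measure $\hat\mu'_n$. Put
$\lambda=(\mu+\hat\mu_n+\hat\mu'_n)/3$. The potential $f$ that
Lemma~\ref{lem:stab} gives for $\mu$ and $\hat\mu_n$ does not depend on the copy,
and it lies in $\FF(\lambda)$ for every value of the copy. Moreover,
$\int f\,d\mu$ is the conditional expectation of $\int f\,d\hat\mu'_n$. By
Jensen's inequality,
\[
 \EE\abs{\CC(\hat\mu_n,\nu)-\CC(\mu,\nu)}
 \le2\,\EE\sup_{f\in\FF(\lambda)}
 \Bigl|\frac1n\sum_{k\in[n]}\bigl(f(x_k)-f(x'_k)\bigr)\Bigr|.
\]
Exchanging $x_k$ and $x'_k$ changes neither $\lambda$ nor the joint law of the
samples. We may therefore multiply the $k$-th term by $\sigma_k$. The triangle
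inequality and (R3) give
\begin{equation}\label{eq:symm}
 \EE\abs{\CC(\hat\mu_n,\nu)-\CC(\mu,\nu)}\le8\,\EE\Rad(\FF(\lambda))+4n^{-1/2}.
\end{equation}
In the next two steps, both samples are fixed.

\emph{Step 2: the mixed difference.}
Put $h(u)=\abs u^p$. There is a constant $H_p$ such that
$\abs{h'(u)-h'(v)}\le H_p\abs{u-v}^\theta$ on $[-1,1]$. For $p=1$, we take
$h'=\operatorname{sign}$ and read the right-hand side as $2$. Integrating
$h'(u-b)-h'(u-\tilde b)$ over $u$ between $a$ and $\tilde a$, we get
\begin{equation}\label{eq:mixed}
 \bigl|h(a-b)-h(a-\tilde b)-h(\tilde a-b)+h(\tilde a-\tilde b)\bigr|
 \le H_p\,|a-\tilde a|\,|b-\tilde b|^\theta
\end{equation}
for $a,\tilde a,b,\tilde b\in[0,1]$.

Take a partition of $X$ into at most $N$ nonempty parts $P_i$ for the measure
$\lambda$, and a partition of $Y$ into at most $M$ nonempty parts $Q_j$ for the
measure $\nu$, as in the definition of $N_2$. Choose $\bar x_i\in P_i$ and
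$\bar y_j\in Q_j$. Let $\gamma\in\Gamma(\lambda)$, $x\in P_i$ and $y\in Q_j$.
Integrate \eqref{eq:mixed} against $\gamma$, and use the Cauchy--Schwarz and
Jensen inequalities:
\begin{multline}\label{eq:additive}
 \abs{K_\gamma(x,y)-K_\gamma(x,\bar y_j)-K_\gamma(\bar x_i,y)+K_\gamma(\bar x_i,\bar y_j)}\\
 \le H_p\norm{A(x,\cdot)-A(\bar x_i,\cdot)}_{L_2(\gamma)}
        \norm{B(y,\cdot)-B(\bar y_j,\cdot)}_{L_2(\gamma)}^\theta
 \le\Delta,
\end{multline}
where $\Delta=\sqrt2H_p\varepsilon\eta^\theta$. Consequently, for $x\in P_i$,
\[
 \Bigl|f_{\gamma,g}(x)-\min_j\bigl(K_\gamma(x,\bar y_j)+\tau_{ij}\bigr)\Bigr|\le\Delta,
\]
where the numbers
\[
 \tau_{ij}=\min_{y\in Q_j}
 \bigl(K_\gamma(\bar x_i,y)-K_\gamma(\bar x_i,\bar y_j)-g(y)\bigr)\in[-2,2]
\]
do not depend on $x$. Let
\[
 \GG_{ij}=\bigl\{\mathbf 1_{P_i}\cdot(K_\gamma(\cdot,\bar y_j)+\tau):
 \gamma\in\Gamma(\lambda),\ \abs\tau\le2\bigr\}.
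\]
Every member of $\FF(\lambda)$ is uniformly within $\Delta$ of a function
$\sum_i\min_jg_{ij}$ with $g_{ij}\in\GG_{ij}$. By (R2),
\begin{equation}\label{eq:split}
 \Rad(\FF(\lambda))\le\Delta+\sum_{i,j}\Rad(\GG_{ij}).
\end{equation}

\emph{Step 3: one pair of parts.}
Fix $i$ and $j$, and put
\[
 S(x',b)=\frac1n\sum_{k\colon x_k\in P_i}\sigma_k\,h\bigl(A(x_k,x')-b\bigr).
\]
For every $x'\in X$, fact (R1) gives
\[
 \EE\sup_{b\in[0,1]}\abs{S(x',b)}
 \le\EE\abs{S(x',0)}+\int_0^1\EE\abs{\partial_bS(x',b)}\,db\le\frac{1+p}{\sqrt n}.
\]
For every $\gamma\in\Gamma(\lambda)$,
\[
 \frac1n\sum_{k\colon x_k\in P_i}\sigma_kK_\gamma(x_k,\bar y_j)
 =\int S\bigl(x',B(\bar y_j,y')\bigr)\,d\gamma(x',y')
 \le2\int\sup_b\abs{S(x',b)}\,d\lambda(x').
\]
The right-hand side does not involve $\gamma$. The constant $\tau$ contributes at
most $2/\sqrt n$, so $\Rad(\GG_{ij})\le(2p+4)/\sqrt n$. Together with
\eqref{eq:symm} and \eqref{eq:split}, this gives the required bound for
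$\EE\abs{\CC(\hat\mu_n,\nu)-\CC(\mu,\nu)}$, for every $\nu$.

\emph{Step 4: two samples.}
Apply this bound conditionally on $\hat\nu_n$ to compare
$\CC(\hat\mu_n,\hat\nu_n)$ with $\CC(\mu,\hat\nu_n)$. To compare
$\CC(\mu,\hat\nu_n)$ with $\CC(\mu,\nu)$, exchange the roles of the spaces. The
left-hand side of \eqref{eq:additive} is symmetric in the two spaces, and we bound
it exactly as before, keeping the power $\theta$ on $B$. The only change is that
$\sqrt2$ becomes $(\sqrt2)^\theta\le\sqrt2$.
\end{proof}

\section{Partitions from linearization}\label{sec:linear}

We now bound partition numbers for linear functionals on a uniformly convex space.
The bound must be free of logarithmic factors. Rudelson and Vershynin \cite{RV}
derive estimates of this kind from shattering dimensions, but here there is a
short direct proof. It tracks the distance from the origin to a convex set, as in
the no-dimensional Helly theorem \cite{ABMT}.

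\begin{lem}[A large concentrated subset]\label{lem:subset}
Let $F$ be $a$-uniformly convex with constant $c_F$. Let $S$ be a finite nonempty
set, let $\Phi\colon S\to\mathbf B_F$, and let $\varepsilon>0$. There are a
nonempty set $S'\subseteq S$ and a point $z\in F$ such that
\[
 \log\abs{S'}\ge\log\abs S-\frac1{c_F\varepsilon^a}
\]
and, for all $\psi\in\mathbf B_{F^*}$ and $\tau>0$,
\[
 \abs{\{x\in S':\ip{\Phi(x)-z}\psi\ge\tau\}}\le e^{-(\tau/\varepsilon)^a}\abs{S'}.
\]
\end{lem}

\begin{proof}
For a nonempty set $T\subseteq S$, let $z_T$ be a point of least norm in
$\conv\Phi(T)$. Choose $S'$ to maximize
\[
 \norm{z_T}^a+c_F\varepsilon^a\log\abs T,
\]
and put $z=z_{S'}$. Since $0\le\norm{z_T}\le1$, comparison with $T=S$ gives the
first claim.

Let $T$ be the set in the second claim, and assume that it is nonempty. Then
$\norm{z_T-z}\ge\ip{z_T-z}\psi\ge\tau$. The midpoint of $z$ and $z_T$ lies in
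$\conv\Phi(S')$, so its norm is at least $\norm z$. By \eqref{eq:uc},
$\norm{z_T}^a\ge\norm z^a+2c_F\tau^a$. The maximality of $S'$ now gives
$\log(\abs{S'}/\abs T)\ge2(\tau/\varepsilon)^a$.
\end{proof}

\begin{prp}[Linearization $\Rightarrow$ few parts]\label{prp:parts}
Let $F$, $S$ and $\Phi$ be as above, let $1\le t<\infty$, and let $\lambda$ be a
finitely supported measure of mass at most $1$ on $\mathbf B_{F^*}$. For every
$\varepsilon>0$, the set $S$ can be split into at most $\exp(C\varepsilon^{-a})$
parts of diameter at most $\varepsilon$ in the pseudometric
\[
 \varrho(x,\tilde x)=\norm{\ip{\Phi(x)-\Phi(\tilde x)}{\cdot}}_{L_t(\lambda)}.
\]
The constant $C$ depends only on $a$, $c_F$ and $t$.
\end{prp}

\begin{proof}
Let $S_0$ be a maximal subset of $S$ whose pairwise $\varrho$-distances exceed
$\varepsilon/2$. Assigning each point to a nearest point of $S_0$ gives
$\abs{S_0}$ parts of diameter at most $\varepsilon$.

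Define $C_1$ by $C_1^t=2\int_0^\infty tu^{t-1}e^{-u^a}\,du$. Apply
Lemma~\ref{lem:subset} to $S_0$ with $\varepsilon'=\varepsilon/(10C_1)$, and let
$x,\tilde x$ be independent uniform points of the resulting set $S'$. The tail
bounds for $\psi$ and $-\psi$ give
$\EE\abs{\ip{\Phi(x)-z}\psi}^t\le(C_1\varepsilon')^t$ for every
$\psi\in\mathbf B_{F^*}$. Integrating against $\lambda$, we get
\[
 \bigl(\EE\varrho(x,\tilde x)^t\bigr)^{1/t}\le2C_1\varepsilon'=\varepsilon/5.
\]
If $\abs{S'}\ge2$, then $x\ne\tilde x$ with probability at least $1/2$, and the
left-hand side is at least $\varepsilon/4$. Hence $\abs{S'}=1$, and
$\log\abs{S_0}\le1/(c_F\varepsilon'^{\,a})$.
\end{proof}

\section{A model case: squared Euclidean distances}\label{sec:model}

The setting of \cite{ZGMS} already follows. Let $p=q=2$, and let $X$ and $Y$ lie
in Euclidean balls of radius $1/2$ about the origin. The paraboloid lift
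\[
 \Phi(x)=(x,\norm x^2),\qquad\Psi(c)=(-2c,1)
\]
takes values in a Hilbert space, with $\norm{\Phi(x)}\le1$ and
$\norm{\Psi(c)}\le\sqrt2$. It satisfies
\[
 A(x,c)-A(\tilde x,c)=\ip{\Phi(x)-\Phi(\tilde x)}{\Psi(c)}.
\]
Proposition~\ref{prp:parts}, applied to the image of $\lambda$ under
$\Psi/\sqrt2$, gives $\log N_2(A,\varepsilon)\le C\varepsilon^{-2}$. The same
holds for $B$. Take $\varepsilon^2=\eta^2=8C/\log n$, so that $N,M\le n^{1/8}$.
Theorem~\ref{thm:master} bounds the error by a constant multiple of
\[
 \frac1{\log n}+n^{-1/4}.
\]
Each space contributes one factor $(\log n)^{-1/2}$. The general case needs a lift
for the other norms and a way to pass between powers of the distance.

\section{\texorpdfstring{$L_r$}{Lr} spaces: negative type and the Taylor--Schoenberg lift}
\label{sec:lift}

\begin{thm}[Partition numbers in $L_r$]\label{thm:entropy}
Let $1\le r,t<\infty$ and $q>0$. Let $X\subset L_r$ be a finite set of diameter at
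most $1$, and let $A(x,c)=\norm{x-c}^q$. For every $\varepsilon>0$,
\[
 \log N_t(A,\varepsilon)\le C_{q,r,t}\,\varepsilon^{-\bar r}.
\]
\end{thm}

\subsection{The feature space}
We quote two results.

\begin{prp}[Schoenberg \cite{Sch}; see {\cite[Theorem~4.10]{WW}}]\label{prp:sch}
For $1\le r\le2$, there are a Hilbert space $H$ and a map $\phi\colon L_r\to H$
with $\phi(0)=0$ and $\norm{\phi(x)-\phi(c)}^2=\norm{x-c}^r$ for all $x,c$.
\end{prp}

\begin{prp}[Taylor--Schoenberg lift {\cite[Section~7]{IJN}}]\label{prp:ts}
Let $r>2$, $\ell=\lfloor r/2\rfloor$ and $f(u)=\abs u^r$. There are a Hilbert
space $H$ and a map $\phi\colon\R\to H$ such that
$\norm{\phi(u)}\le\abs{2u}^{r/2}$ and, for all $u,v\in\R$,
\[
 \abs{u-v}^r=\sum_{j=0}^\ell\frac{(-v)^j}{j!}f^{(j)}(u)
 +\sum_{j=0}^\ell\frac{(-u)^j}{j!}f^{(j)}(v)
 +(-1)^{\ell+1}\ip{\phi(u)}{\phi(v)}.
\]
\end{prp}

The identity shows that $\ip{\phi(u)}{\phi(v)}$ is continuous, and hence so is
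$\phi$. The feature maps below are built as in \cite{IJN}. We only choose a
different norm on the direct sum.

\begin{lem}[A uniformly convex feature space]\label{lem:feature}
Let $1\le r<\infty$. There are an $\bar r$-uniformly convex space $F$ and maps
$\Phi\colon\mathbf B_{L_r}\to\mathbf B_F$ and
$\Psi\colon\mathbf B_{L_r}\to C_r\mathbf B_{F^*}$ such that
\[
 \norm{x-c}^r=\ip{\Phi(x)}{\Psi(c)}+\norm c^r
 \quad\text{for all }x,c\in\mathbf B_{L_r}.
\]
Both $c_F$ and $C_r$ depend only on $r$.
\end{lem}

\begin{proof}
It suffices to bound $\Phi$ and $\Psi$ in terms of $r$ and then rescale them. For
$r\le2$, use Proposition~\ref{prp:sch}, the Hilbert space $F=H\oplus\R$, and the
maps $\Phi(x)=(\phi(x),\norm x^r)$ and $\Psi(c)=(-2\phi(c),1)$.

For $r>2$, let $F$ be the $\ell_r$-sum
\[
 \R\oplus\bigoplus_{j\in[\ell]}L_{r/(r-j)}\oplus\bigoplus_{j\in[\ell]}L_{r/j}\oplus L_2(H).
\]
All the exponents lie in $(1,r]$, so $F$ is $r$-uniformly convex by
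Lemma~\ref{lem:uc}. Applying scalar functions pointwise, put
\begin{align*}
 \Phi(x)&=\Bigl(\norm x^r;\ \bigl(f^{(j)}(x)\bigr)_j;\ (x^j)_j;\ \phi(x)\Bigr),\\
 \Psi(c)&=\Bigl(1;\ \bigl(\tfrac{(-c)^j}{j!}\bigr)_j;\
 \bigl(\tfrac{(-1)^j}{j!}f^{(j)}(c)\bigr)_j;\ (-1)^{\ell+1}\phi(c)\Bigr).
\end{align*}
For $\norm x\le1$ we have $\|f^{(j)}(x)\|_{r/(r-j)}\le r^j$, $\|x^j\|_{r/j}\le1$
and $\norm{\phi(x)}_{L_2(H)}\le2^{r/2}$. The exponents $r/(r-j)$ and $r/j$ are
conjugate, so these estimates bound both maps. Integrating the identity of
Proposition~\ref{prp:ts} over the underlying measure space finishes the proof.
\end{proof}

\subsection{Other powers of the distance}
The function $u\mapsto u^{q/r}$ need not be Lipschitz at $0$, so we apply the lift
at each dyadic scale separately.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Put $\chi(u)=1-\min\{1,\max\{\frac12,u\}\}^q$ for $u\ge0$. This function takes
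values in $[0,1]$, vanishes for $u\ge1$, and is a Lipschitz function of $u^r$.
Telescoping gives
\begin{equation}\label{eq:layers}
 1-u^q=\sum_{i\ge0}2^{-iq}\chi(2^iu)\quad\text{for }0\le u\le1.
\end{equation}

We first treat one scale. Let $S\subset L_r$ be any finite set, let $\lambda$ be a
probability measure on $S$, and let $\tau>0$. We claim that $S$ splits into at
most $\exp(C\tau^{-\bar r})$ parts on each of which
\begin{equation}\label{eq:onescale}
 \bigl\|\chi(\norm{x-\cdot})-\chi(\norm{\tilde x-\cdot})\bigr\|_{L_t(\lambda)}\le\tau.
\end{equation}
For $\tau\ge1$ one part suffices, so let $\tau<1$. Call $x$ \emph{light} if the
closed unit ball about $x$ has $\lambda$-measure at most $(\tau/2)^t$, and
\emph{heavy} otherwise. The light points form one admissible part.

Take a maximal set $O$ of heavy points with pairwise distances greater than $2$.
Their unit balls are disjoint, so $\abs O\le(2/\tau)^t$. Assign each heavy point
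to some $o\in O$ within distance $2$. If $x$ is assigned to $o$, then
$\chi(\norm{x-\cdot})$ vanishes outside $o+3\mathbf B_{L_r}$. Restrict $\lambda$
to this ball, and map the ball onto $\mathbf B_{L_r}$ by a translation and a
dilation. Since $\chi(u)$ is Lipschitz in $u^r$, Lemma~\ref{lem:feature} and
Proposition~\ref{prp:parts} split the points assigned to $o$ into at most
$\exp(C'\tau^{-\bar r})$ parts satisfying \eqref{eq:onescale}. The total number of
parts is at most $1+(2/\tau)^t\exp(C'\tau^{-\bar r})$, which proves the claim.

Now let $\lambda$ be a probability measure on $X$. For each $i\ge0$, apply the
claim to $2^iX$ and the dilated measure, with
\[
 \tau_i=(1-2^{-q/2})\,2^{iq/2}\varepsilon .
\]
Only finitely many of these partitions are nontrivial. Their common refinement has
at most $\exp(C\sum_i\tau_i^{-\bar r})\le\exp(C''\varepsilon^{-\bar r})$ parts. By
\eqref{eq:layers}, on each part
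\[
 \norm{A(x,\cdot)-A(\tilde x,\cdot)}_{L_t(\lambda)}\le\sum_{i\ge0}2^{-iq}\tau_i=\varepsilon.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $r=\infty$, both bounds are trivial. Let $r<\infty$. By
Theorem~\ref{thm:entropy}, there is
$\varepsilon=C(\log n)^{-1/\bar r}$ such that $N_2(A,\varepsilon)$ and
$N_p(A,\varepsilon)$ are at most $n^{1/8}$. Likewise, there is
$\eta=C(\log n)^{-1/\bar s}$ with $N_2(B,\eta)\le n^{1/8}$; for $s=\infty$ take
$\eta=1$. Theorem~\ref{thm:master} bounds the error of the cost by
$C_p(\varepsilon\eta^\theta+n^{-1/4})$. This proves \eqref{eq:cost}.

For \eqref{eq:dist}, let $X$ be the support of $\mu$. Split it into at most
$n^{1/8}$ parts as in the definition of $N_p(A,\varepsilon)$, with $\lambda=\mu$.
Given $x,x'$, draw $\tilde x,\tilde x'$ independently from $\mu$ conditioned on
their respective parts, and put $\bar A(x,x')=\EE A(\tilde x,\tilde x')$. Changing
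one argument at a time and using Jensen's inequality, we get
$\|A-\bar A\|_{L_p(\mu\otimes\mu)}\le2\varepsilon$. The diagonal terms of
$\hat\mu_n\otimes\hat\mu_n$ have total mass $1/n$, so
\[
 \EE\|A-\bar A\|_{L_p(\hat\mu_n\otimes\hat\mu_n)}\le2\varepsilon+n^{-1/p}.
\]
The kernel $\bar A$ satisfies $N_2(\bar A,0)\le n^{1/8}$, and $N_2(B,1)=1$. By
Theorem~\ref{thm:master}, the plug-in error for $\CC_{\bar A,B}$ is at most
$C_pn^{-3/8}$. Now use $|u^{1/p}-v^{1/p}|\le\abs{u-v}^{1/p}$, Jensen's inequality
and \eqref{eq:mink}:
\[
 \EE\abs{\DD(\hat\mu_n,\hat\nu_n)-\DD(\mu,\nu)}
 \le4\varepsilon+n^{-1/p}+\bigl(C_pn^{-3/8}\bigr)^{1/p}.\qedhere
\]
\end{proof}

\section{Lower bound constructions}\label{sec:lower}

We place in each space $m\approx\log n$ points shattered by balls with a margin,
together with the $2^m$ centers of these balls. A sample of size $n$ cannot
distinguish the full set of centers from a random set of $10n^2$ of them. We show
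that this replacement raises the cost by an amount that depends on both margins.
Random supports were used for transport lower bounds in \cite{NR,KW}.

\subsection{A shattered set and its centers}
Let $V=[m]\sqcup\{-1,1\}^m$, and let $h(\omega,\omega')$ denote the Hamming
distance. For $2\le t\le\infty$ and $\delta>0$, define the distances between
distinct points of $V$ by
\[
 d_{t,\delta}(\omega,\omega')=\frac12\Bigl(\frac{2h(\omega,\omega')}m\Bigr)^{1/t},\qquad
 d_{t,\delta}(i,j)=1,\qquad
 d_{t,\delta}(i,\omega)=
 \begin{cases}2,&\omega_i=1,\\2+\delta,&\omega_i=-1.\end{cases}
\]
We call the pairs at distance $2+\delta$ \emph{long}. The next lemma, proved in
the appendix, adapts the simplex construction of \cite[Section~8]{IJN}.

\begin{lem}\label{lem:config}
There is $c_t\in(0,\frac12]$ such that $(V,d_{t,\delta})$ embeds isometrically in
$\ell_t^{2m+1}$ whenever $0<\delta\le c_tm^{-1/t}$.
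\end{lem}

Order the pairs of points as follows: equal points, pairs of sign vectors by
increasing Hamming distance, pairs of distinct indices, mixed pairs that are not
long, and long pairs. Every $d_{t,\delta}$ is a nondecreasing function of the
position in this common order.

Fix margins $\delta_X,\delta_Y$ allowed by Lemma~\ref{lem:config} for $t=\bar r$
and $t=\bar s$, and scales $\rho_X,\rho_Y\in\{\frac18,\frac14\}$. Consider the
kernels
\[
 A=(\rho_Xd_{\bar r,\delta_X})^q,\qquad B=(\rho_Yd_{\bar s,\delta_Y})^q
\]
on $V$, and the intervals
\[
 I=\bigl[(2\rho_X)^q,((2+\delta_X)\rho_X)^q\bigr),\qquad
 J=\bigl[(2\rho_Y)^q,((2+\delta_Y)\rho_Y)^q\bigr).
\]
Their lengths are comparable to $\delta_X$ and $\delta_Y$. For $u\in I$, the
inequality $A>u$ holds exactly on the long pairs, and the same is true of $B>v$
for $v\in J$.

Let $\Lambda$ be the measure $p(p-1)\abs{u-v}^{p-2}\,du\,dv$ on $[0,1)^2$ if
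$p>1$. If $p=1$, let it be twice the image of Lebesgue measure under
$u\mapsto(u,u)$. Direct integration gives the Hoeffding-type identity
\begin{equation}\label{eq:hoeff}
 \abs{a-b}^p=a^p+b^p-\Lambda\bigl([0,a)\times[0,b)\bigr)
 \quad\text{for }a,b\in[0,1].
\end{equation}
In particular, $\Lambda$ has total mass $2$. Put $w=\Lambda(I\times J)$.

\subsection{Thinning the centers}
Let $\mu=\nu$ be the measure on $V$ that spreads mass $1/2$ uniformly on $[m]$ and
mass $1/2$ uniformly on $\{-1,1\}^m$. For a sequence
$S=(\omega^1,\dots,\omega^k)$ of independent uniform sign vectors, put
\[
 \mu_S=\frac1{2m}\sum_{i\in[m]}\delta_i+\frac1{2k}\sum_{l\in[k]}\delta_{\omega^l},
\]
where $\delta_i$ and $\delta_{\omega^l}$ are point masses.

\begin{lem}[Thinning raises the cost]\label{lem:gap}
Suppose that $m\ge8\log(k+m)$. There is a random variable $Z\ge0$ with
$\EE Z\le8/\sqrt k$ such that
\[
 \CC(\mu_S,\nu)\ge\CC(\mu,\nu)+\frac w{32}-Z .
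\]
\end{lem}

\begin{proof}
For a probability measure $\mu'$ on $V$, put
$F_{\mu'}(u)=(\mu'\otimes\mu')(A>u)$ and $G(v)=(\nu\otimes\nu)(B>v)$. Define
\[
 \mathcal L(\mu')=\int_0^1pu^{p-1}\bigl(F_{\mu'}(u)+G(u)\bigr)\,du
 -\int\min\{F_{\mu'}(u),G(v)\}\,d\Lambda(u,v).
\]
This is M\'emoli's lower bound by distance distributions \cite{Me}; we need its
deficit. Let $\pi\in\Pi(\mu',\nu)$, and draw $(x,y)$ and $(x',y')$ independently
from $\pi$. By \eqref{eq:hoeff},
\begin{multline}\label{eq:deficit}
 \int K_\pi\,d\pi-\mathcal L(\mu')\\
 =\int\Bigl(\min\{F_{\mu'}(u),G(v)\}-\PP\bigl[A(x,x')>u,\ B(y,y')>v\bigr]\Bigr)\,d\Lambda(u,v).
\end{multline}
The integrand is nonnegative. For $\mu'=\mu$ and the diagonal coupling, the two
events are nested because of the common order, so the integrand vanishes. Hence
$\CC(\mu,\nu)=\mathcal L(\mu)$.

Now let $\pi\in\Pi(\mu_S,\nu)$. Let $E_X$ and $E_Y$ be the events that $(x,x')$
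and $(y,y')$, respectively, are long. Fix $u_0\in I$. Then
$\PP[E_X]=F_{\mu_S}(u_0)$ and $\PP[E_Y]=F_\mu(u_0)$. On $I\times J$, the integrand
in \eqref{eq:deficit} equals
\[
 \min\{\PP[E_X],\PP[E_Y]\}-\PP[E_X\cap E_Y]
 =\tfrac12\PP[E_X\triangle E_Y]-\tfrac12\abs{F_{\mu_S}(u_0)-F_\mu(u_0)}.
\]

We claim that $\PP[E_X\triangle E_Y]\ge1/16$ for every $S$ and $\pi$. Condition on
the event, of probability $1/4$, that $y$ is a sign vector $\omega$ and $y'$ is an
index $j$. Then $\omega$ and $j$ are uniform, and $(x,\omega)$ is independent of
$(x',j)$. Let $\xi(x,x')$ be $-1$ on long pairs and $1$ on the others. The event
$E_X\triangle E_Y$ means that $\xi(x,x')\ne\omega_j$. For $z$ in the support of
$\mu_S$, put $g_z(i)=\EE[\xi(z,x')\mid j=i]\in[-1,1]$. This support has at most
$k+m$ points, so (R4) gives
\[
 \EE\bigl[\xi(x,x')\omega_j\bigr]
 =\EE\frac1m\sum_{i\in[m]}g_x(i)\omega_i
 \le\EE\max_z\frac1m\sum_{i\in[m]}g_z(i)\omega_i
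 \le\sqrt{\frac{2\log(k+m)}m}\le\frac12 .
\]
The conditional probability of $E_X\triangle E_Y$ is thus at least $1/4$, which
proves the claim.

Since $w\le2$, the inequality of the lemma holds with
\[
 Z=\abs{\mathcal L(\mu_S)-\mathcal L(\mu)}+\abs{F_{\mu_S}(u_0)-F_\mu(u_0)}.
\]
It remains to bound $\EE Z$. Changing one term of $S$ changes $F_{\mu_S}(u)$ by at
most $1/k$, so its variance is at most $1/k$ by the Efron--Stein inequality. Its
mean differs from $F_\mu(u)$ only through the pairs $(\omega^l,\omega^l)$, whose
total mass is $1/(4k)$. Hence $\EE\abs{F_{\mu_S}(u)-F_\mu(u)}\le2/\sqrt k$ for
every $u$, and $\EE Z\le(1+2+1)\cdot2/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=10n^2$, $m=\lceil20\log n\rceil$ and $c_0=\min\{c_{\bar r},c_{\bar s}\}$.
For large $n$, we have $m\ge8\log(k+m)$ and $2m+1\le50\log n$. In each case below,
$w$ is at least a negative power of $\log n$. By Lemma~\ref{lem:gap} and Markov's
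inequality, for large $n$,
\begin{equation}\label{eq:sep}
 \CC(\mu_S,\nu)\ge\CC(\mu,\nu)+w/64\quad\text{with probability at least }0.9 .
\end{equation}

\emph{The cost.}
Take $\delta_X=c_0m^{-1/\bar r}$ and $\delta_Y=c_0m^{-1/\bar s}$. If $p\le2$, let
$\rho_X=\rho_Y=1/4$. The intervals $I\subseteq J$ have the same left endpoint. By
\eqref{eq:hoeff} and translation along the diagonal,
\[
 w=\abs I^p+\abs J^p-(\abs J-\abs I)^p\ge\abs I\abs J^{p-1}\ge cm^{-\kappa}.
\]
If $p>2$, let $\rho_X=1/8$ and $\rho_Y=1/4$. The intervals are at distance at
least $2^{-q}-(3/8)^q$, so the density of $\Lambda$ is bounded below on
$I\times J$. Again $w\ge c\abs I\abs J\ge c'm^{-\kappa}$.

\emph{The distance.}
Take $\delta_X=\delta_Y=c_0m^{-1/\bar r}$ and $\rho_X=\rho_Y=1/4$. Then $I=J$ and
$w=2\abs I^p\ge cm^{-p/\bar r}$. The kernels differ only on pairs of sign vectors,
where $\abs{A-B}\le C\abs{2h/m-1}$. The diagonal coupling and Khintchine's
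inequality give $\CC(\mu,\nu)\le Cm^{-p/2}\le C'w$. Therefore the event in
\eqref{eq:sep} implies
\[
 \DD(\mu_S,\nu)-\DD(\mu,\nu)\ge cw^{1/p}\ge c'm^{-1/\bar r}.
\]

\emph{Embedding.}
Both scaled copies of $V$ have diameter at most $5/8$. By
Lemma~\ref{lem:config}, they fit in the unit balls of $\ell_{\bar r}^{2m+1}$ and
$\ell_{\bar s}^{2m+1}$. An infinite-dimensional $L_t$ contains $\ell_t^{2m+1}$
isometrically, which settles the exponents $t\ge2$. For $t<2$ we use Dvoretzky's
theorem \cite{Dv}: every infinite-dimensional Banach space contains
$\ell_2^{2m+1}$ with distortion arbitrarily close to $1$. By \eqref{eq:mink}, a
small enough distortion preserves half of each separation above.

\emph{Testing.}
Let $\mathcal V$ denote $\CC$ or $\DD$. We have shown that
$\mathcal V(\mu_S,\nu)\ge\mathcal V(\mu,\nu)+2\tau$ with probability at least
$0.9$, where $\tau$ has the order claimed in the theorem.

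Generate each sample point of $\mu_S$ from a fair coin, a uniform $i\in[m]$ and a
uniform label $l\in[k]$, returning $i$ or $\omega^l$ according to the coin. The
$n$ labels are distinct with probability at least $1-\binom n2/k\ge0.95$. On this
event, the sample has law $\mu^{\otimes n}$ after averaging over $S$. So the
averaged law is within $0.05$ of $\mu^{\otimes n}$ in total variation.

If $T\ge\mathcal V(\mu,\nu)+\tau$ has probability at least $0.4$ under
$(\mu,\nu)$, then $T$ errs by at least $\tau$ with that probability. Otherwise,
under $(\mu_S,\nu)$ with random $S$, it errs by at least $\tau$ with probability
at least $0.6-0.05-0.1>0.4$. The same then holds for some fixed $S$. In both
cases, the worst expected error is at least $0.4\tau$.
\end{proof}

\section{An approximation scheme}\label{sec:alg}

For general quadratic assignment problems, Arora, Frieze and Kaplan \cite{AFK}
gave an additive approximation in time quasi-polynomial in the number of points.
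Dahan, Grohe, Neuen and Novotn\'y \cite{DGNN} made the time polynomial under a VC
dimension bound, with an exponent depending on the accuracy. For the GW cost,
Theorem~\ref{thm:upper} lets us run the enumeration of \cite{AFK} on a sample of
constant size.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Rescale so that the kernels take values in $[0,1]$; this changes $\varepsilon$ by
a constant factor. Draw $n=\lceil\exp(C\varepsilon^{-1/\kappa})\rceil$ points from
each measure and evaluate their pairwise distances. By Theorem~\ref{thm:upper} and
Markov's inequality, $\hat\CC=\CC(\hat\mu_n,\hat\nu_n)$ is within $\varepsilon/3$
of $\CC(\mu,\nu)$ with probability at least $0.9$.

Let $\pi^*$ be an optimal coupling of the samples. By Hoeffding's inequality and a
union bound over the $n^2$ pairs $(x,y)$, there is an empirical measure $\gamma$
of $k=O(\varepsilon^{-2}\log n)$ pairs with
$\norm{K_\gamma-K_{\pi^*}}_\infty\le\varepsilon/3$. For each of the at most
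$n^{2k}$ candidates $\gamma$, solve the linear program
\[
 \min\Bigl\{\int K_\gamma\,d\pi:\ \pi\in\Pi(\hat\mu_n,\hat\nu_n),\
 \norm{K_\gamma-K_\pi}_\infty\le\varepsilon/3\Bigr\},
\]
and return the least value found. Every feasible $\pi$ has objective at least
$\int K_\pi\,d\pi-\varepsilon/3\ge\hat\CC-\varepsilon/3$. For the right $\gamma$,
the coupling $\pi^*$ is feasible and has objective at most
$\hat\CC+\varepsilon/3$. Rounding the numbers $\abs{A-B}^p$ beforehand to
$O(\log(2/\varepsilon))$ bits costs at most a further $\varepsilon/3$. The number
of operations is $n^{O(k)}=\exp(O(\varepsilon^{-2-2/\kappa}))$.
\end{proof}

The proof of Theorem~\ref{thm:lower} gives an error with probability at least
$0.4$. So, for small $\varepsilon$, the number of samples in Theorem~\ref{thm:alg}
is optimal up to the constant in the exponent.

\appendix
\section{Auxiliary computations}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
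Put $b=\max\{2,t\}$. For $u,v\in L_t$,
\[
 \norm{\frac{u+v}2}^b+\min\{1,t-1\}\norm{\frac{u-v}2}^b\le\frac{\norm u^b+\norm v^b}2 .
\]
For $t\ge2$ this is Clarkson's inequality \cite{Cl}, and for $1<t\le2$ it is
proved in \cite{BCL}. In a Hilbert space it holds with $t=2$ by the parallelogram
law. Raise both sides to the power $a/b\ge1$. The function $z\mapsto z^{a/b}$ is
superadditive and convex on $[0,\infty)$, so \eqref{eq:uc} follows. For an
$\ell_a$-sum, add the inequalities \eqref{eq:uc} of the summands.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:config}]
Write $\R^{2m+1}=\R\oplus\R^m\oplus\R^m$. For $t=\infty$, take $c_\infty=1/2$ and
\[
 i\mapsto(0,\mathbf 1+e_i,0),\qquad
 \omega\mapsto\bigl(0,\tfrac\delta2(\omega-\mathbf 1),\tfrac14\omega\bigr),
\]
where $\mathbf 1=(1,\dots,1)$. The three kinds of distances are $1$, $1/2$ and
$2+\frac\delta2(1-\omega_i)$, as required.

For $t<\infty$, take $c_t=1/(4t3^{t-1})$, put $\alpha=2^{-1/t}$, and consider
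\[
 u_i=(L,\alpha e_i,0),\qquad v_\omega=(0,\beta\omega,\gamma\omega).
\]
We choose $\beta$, $\gamma$ and $L$ in this order. For $0\le\beta\le\alpha$, we
have $(\alpha+\beta)^t-(\alpha-\beta)^t\ge t\alpha^{t-1}\beta\ge\beta$. Also,
$(2+\delta)^t-2^t\le t3^{t-1}\delta\le m^{-1/t}/4$. By continuity, there is
$0<\beta\le m^{-1/t}/4$ with
\[
 (\alpha+\beta)^t-(\alpha-\beta)^t=(2+\delta)^t-2^t.
\]
Since $m\beta^t\le4^{-t}$, there is $\gamma>0$ with
$m(\beta^t+\gamma^t)=2\cdot4^{-t}$. Finally, define $L>0$ by
\[
 L^t=2^t-(\alpha-\beta)^t+\beta^t-2\cdot4^{-t};
\]
the right-hand side is positive. Then $\norm{u_i-u_j}^t=2\alpha^t=1$ for $i\ne j$,
and
\[
 \norm{v_\omega-v_{\omega'}}^t=h(\omega,\omega')\,2^t(\beta^t+\gamma^t)
 =2^{-t}\,\frac{2h(\omega,\omega')}m .
\]
Moreover,
\[
 \norm{u_i-v_\omega}^t=L^t+(\alpha-\omega_i\beta)^t-\beta^t+2\cdot4^{-t},
\]
which equals $2^t$ if $\omega_i=1$ and $(2+\delta)^t$ if $\omega_i=-1$.
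\end{proof}

\end{document}
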